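# Testing Monotonicity: A Proof by Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Goldreich, Goldwasser, Lehman and Ron that monotonicity of a function $f:\{0,1\}^n\to\{0,1\}$ can be tested by examining random edges of the cube. The proof is an induction on $n$. It repairs the two halves of the cube separately, and then settles all conflicts between the two repairs by a single majority vote.

The argument shows that $f$ can be made monotone by changing at most as many values as there are edges on which it decreases. This is the known optimal form of the inequality behind the test. The only property of monotone functions that we need is their closure under AND and OR.

## 1 Introduction

This note concerns the analysis of the basic test for monotonicity of Boolean functions. For $x,y\in\{0,1\}^n$, write $x\preceq y$ if $x_i\le y_i$ for all $i$. A function $f:\{0,1\}^n\to\{0,1\}$ is *monotone* if $x\preceq y$ implies $f(x)\le f(y)$. It is *$\epsilon$-far from monotone* if more than $\epsilon 2^n$ of its values must be changed to make it monotone. A *tester* receives $n$ and $\epsilon$ and may query $f$. It has to accept monotone functions and reject $\epsilon$-far ones, in each case with probability at least $2/3$.

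### 1.1 The edge test

Goldreich, Goldwasser, Lehman and Ron [GGLR98] analyzed the following procedure with $T=n^3/\epsilon$.

**Algorithm 1.** Perform $T$ independent trials, each consisting of these steps:

1. Draw a uniform string in $\{0,1\}^n$ and a uniform position $i$. Let $x$ and $y$ be the results of setting its $i$-th bit to $0$ and to $1$, respectively.
2. Query $f(x)$ and $f(y)$, and *reject* if $f(x)>f(y)$.

*Accept* if no trial rejects.

**Theorem 1** (the main result of [GGLR98]). *For functions $f:\{0,1\}^n\to\{0,1\}$, Algorithm 1 is a monotonicity tester that never rejects a monotone function. This holds for every $T\ge\lfloor n/\epsilon\rfloor$, and in particular with $n^3/\epsilon$ trials.*

Let $\delta_M(f)$ be the probability that one trial rejects. Let $\epsilon_M(f)$ be the least fraction of values that must be changed to make $f$ monotone. Theorem 1 rests on the following inequality.

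**Theorem 2.** *For every $n\ge1$ and every $f:\{0,1\}^n\to\{0,1\}$,*
$$\delta_M(f)\ \ge\ \frac{2\,\epsilon_M(f)}{n}.$$

This implies the bound $\delta_M(f)\ge\epsilon_M(f)/n^3$ of [GGLR98, Theorem 2], as well as the refinement given there as Equation (1). The optimal constant $2$ is due to Raskhodnikova [Ras99]. Our contribution is the proof.

### 1.2 Related work

The proof in [GGLR98] uses Hall's theorem to match violating pairs between two layers of the cube. It then joins the matched sets by disjoint paths, using a double induction and Menger's theorem. Chakrabarty and Seshadhri reproved that routing step in [CS24]. In [CS13] they gave an alternating-path analysis of the test that applies to all ordered ranges.

The simplest earlier proof we know, and the closest to ours, is the switching argument of Goldreich, Goldwasser, Lehman, Ron and Samorodnitsky [GGLRS00] (see also [DGL+99]). It defines an operator $S_i$ that exchanges the two values on every violating edge in direction $i$, and applies $S_1,\dots,S_n$ in turn. Each switch moves the violations that later switches must pay for. The argument therefore depends on a lemma stating that $S_i$ does not increase the number of violations in any other direction. That lemma is proved by passing to two-dimensional subcubes and checking cases. The outcome is $\delta_M(f)\ge\epsilon_M(f)/n$.

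We keep from [GGLRS00] the idea of repairing one direction at a time with AND and OR, but we do not need its lemma. The cost of each repair is charged directly to edges on which the *original* function decreases, so there is no count of violations to maintain as the function changes. No two-dimensional configurations are examined, and the optimal constant comes without further work.

Some related ideas also deserve credit. Induction on the two halves of the cube is the classical route to undirected isoperimetric inequalities. Bounds on the distance to monotonicity over a product, in terms of its factors, were studied by Halevy and Kushilevitz [HK08]. Switching is known not to increase the distance between two functions (see [KMS18] and [BCS22, Claim 2.4]), and from this one can derive Lemma 3 below with $2t$ in place of $t$. Finally, Bhattacharyya [Bha08] gave a second proof of the optimal constant. We have not been able to consult the full proofs in [Ras99] and [Bha08], and we claim no priority for the idea of changing one endpoint of an edge instead of both.

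### Organization

Section 2 fixes notation. Section 3 proves Theorem 2, and Section 4 deduces Theorem 1. The proofs use none of the results cited above.

## 2 Preliminaries

Let $\Delta(f,g)$ be the number of points at which $f$ and $g$ disagree. An *edge* is a pair $(x,y)$ of strings that differ in exactly one bit, with $x\preceq y$. It is *violating for $f$* if $f(x)=1$ and $f(y)=0$. Let $V(f)$ be the number of such edges. A trial of Algorithm 1 picks one of the $n2^{n-1}$ edges uniformly, so
$$\delta_M(f)=\frac{V(f)}{n2^{n-1}},\qquad \epsilon_M(f)=\min_{h\text{ monotone}}\frac{\Delta(f,h)}{2^n}. \tag{1}$$

The last bit splits $\{0,1\}^n$ into two *halves*, each a copy of $\{0,1\}^{n-1}$. The restrictions of a function $g$ to the halves are written $g_0(x)=g(x0)$ and $g_1(x)=g(x1)$. The edges $(x0,x1)$ are called *crossing*. No two crossing edges share an endpoint, and every other edge lies inside a half.

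## 3 Proof of the Main Technical Result

The induction step is the following lemma. We first derive Theorem 2 from it, and then prove it.

**Lemma 3** (joining the halves). *Let $f,g:\{0,1\}^n\to\{0,1\}$, where $n\ge1$ and both $g_0$ and $g_1$ are monotone. Let $t$ be the number of crossing edges that are violating for $f$. Then some monotone $h:\{0,1\}^n\to\{0,1\}$ satisfies $\Delta(f,h)\le\Delta(f,g)+t$.*

**Proof of Theorem 2.** By (1), it suffices to find a monotone $h$ with $\Delta(f,h)\le V(f)$. We do so by induction on $n$. For $n=0$, take $h=f$. For $n\ge1$, the induction hypothesis gives monotone $g_0,g_1$ with $\Delta(f_b,g_b)\le V(f_b)$ for $b=0,1$. Let $g$ be the function with these two restrictions. Lemma 3 gives a monotone $h$ with
$$\Delta(f,h)\ \le\ V(f_0)+V(f_1)+t\ =\ V(f).\qquad\blacksquare$$

**Proof of Lemma 3.** Suppose that exactly $k$ crossing edges are violating for $g$, and let $W$ be the set of their $2k$ endpoints. Let $c$ be the majority value of $f$ on $W$, with ties broken arbitrarily. Define
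$$h=c\ \text{ on } W,\qquad h=g\ \text{ outside } W.$$

*The function $h$ is monotone.* On the crossing edges we have replaced every pair of values $(1,0)$ by $(c,c)$, and changed nothing else. Hence
$$(h_0,h_1)=\begin{cases}(g_0\wedge g_1,\ g_1)&\text{if } c=0,\\ (g_0,\ g_0\vee g_1)&\text{if } c=1.\end{cases}$$
Either way, $h_0$ and $h_1$ are monotone and $h_0\le h_1$, so $h$ is monotone.

*The distance to $f$ grows by at most $t$.* Only points of $W$ matter. By the choice of $c$, the function $h$ disagrees with $f$ on at most $k$ of them. On the other hand, at least $k-t$ of our $k$ edges are violating for $g$ but not for $f$, and each such edge has an endpoint where $g\ne f$. So $g$ already disagreed with $f$ on at least $k-t$ points of $W$. Therefore
$$\Delta(f,h)-\Delta(f,g)\ \le\ k-(k-t)\ =\ t.\qquad\blacksquare$$

**Comment.** Equality holds in Theorem 2 for $f(x)=1-x_n$. Its violating edges are exactly the $2^{n-1}$ crossing edges, so $\delta_M(f)=1/n$. These edges are disjoint and each requires a change, so $\epsilon_M(f)=1/2$.

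## 4 Proof of Theorem 1

A monotone function has no violating edge, and so is never rejected.

Suppose that $f$ is $\epsilon$-far from monotone. One of the two constant functions agrees with $f$ on at least half of the cube, so $\epsilon<\epsilon_M(f)\le1/2$. Thus $n/\epsilon>2$, which gives $T\ge\lfloor n/\epsilon\rfloor\ge 2n/(3\epsilon)$. By Theorem 2, each trial rejects with probability at least $2\epsilon/n$. The algorithm therefore accepts with probability at most
$$(1-2\epsilon/n)^T\ \le\ e^{-2\epsilon T/n}\ \le\ e^{-4/3}\ <\ 1/3.\qquad\blacksquare$$
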